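# Separating Signed MaxSim from MaxSim and Characterizing the Piecewise-Linear Scores That MaxSim Can Express

Claude

*Autonomous unpublished manuscript*

## Abstract

Signed MaxSim was recently proposed to help late-interaction retrievers handle negation. Its proven advantage over standard MaxSim has been limited to exact scores under a fixed budget of vectors. We show that signs are necessary even for ranking. For every $n$, there is a finite task on which Signed MaxSim, with one query vector and two document vectors in $\mathbb R^6$, produces rankings that no MaxSim model with $n$ vectors of dimension $n$ per text reproduces, whatever its encoders.

This yields a characterization. MaxSim models of corpus-independent size can compute a continuous piecewise-linear function of the token similarities, or approximate it to arbitrary accuracy, if and only if it is convex. The same holds for reproducing rankings, under a shift condition met by the usual pooling rules. Signed MaxSim computes every such function. We also show that boundedly sparse inner products cannot reproduce MaxSim rankings, and that excluding $w$ terms up to one typo requires MaxSim queries of size $2^w-1$ over large vocabularies.

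The lower bounds use Ramsey theory and need very large corpora and high precision. Some growth in precision is unavoidable: on $B$-bit vectors, MaxSim simulates Signed MaxSim exactly, with overhead polynomial in $B$ and the model size.

## 1 Introduction

A neural retriever compares a query with a document either through one inner product, dense or sparse, or through many token-level inner products that are then pooled. The standard pooling rule is MaxSim [12]. Killingback, Ingale, Zamani and Musco [13] recently introduced a signed variant, which performed much better on their synthetic negation queries.

**Definition 1.1 (MaxSim and Signed MaxSim Models).** A *MaxSim model of size $(q,k,d)$* assigns vectors $u_1,\dots,u_q\in\mathbb R^d$ to each query $Q$ and vectors $v_1,\dots,v_k\in\mathbb R^d$ to each document $D$. Its score is
$$S(Q,D)=\sum_{i=1}^q\max_{j\le k}\,\langle u_i(Q),v_j(D)\rangle .$$
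In a *Signed MaxSim model*, every vector also carries a sign. The $i$th term is multiplied by the signs of $u_i$ and of the first $v_j$ that attains the maximum. *Size $n$* means size $(n,n,n)$; smaller models can be padded to it.

**Definition 1.2 (Tasks and Rankings).** A *task* consists of finite sets of queries and documents and a target score $s(Q,D)$. A model $S$ *preserves the ranking* of $s$ if $s(Q,D)>s(Q,D')$ implies $S(Q,D)>S(Q,D')$.

This is the rank equivalence of [13], applied to each query. Encoders are arbitrary and may be fitted to the whole task.

The impossibility theorem of [13] says that MaxSim cannot recover signed inner products *exactly*, in fixed dimension, with *one vector per nonzero coordinate*. A retriever, however, only has to order documents, and it may use more vectors or more dimensions. So that theorem leaves open whether signs add any ranking capacity, and what the limit of MaxSim really is. We have four findings.

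**1. Signs Are Necessary for Ranking.** No bound on the size of a MaxSim model suffices to preserve all rankings of Signed MaxSim models of size $(1,2,6)$ (Theorem 3.1). The hard score is the minimum of two inner products. It can be read as one negated query token or as a fuzzy AND. The hard tasks have many relevance levels.

**2. Convexity Is the Limit of MaxSim.** Among continuous piecewise-linear pooling rules, MaxSim models of corpus-independent size express exactly the convex ones, and Signed MaxSim models express all of them (Theorem 4.1). For rankings, the characterization assumes a shift condition (Definition 4.1). We also show that no inner product of boundedly sparse vectors preserves all rankings of MaxSim models of size $(1,2,6)$, even in infinite dimension (Theorem 4.2). This answers a question of [13] when the sparsity may depend only on the model size.

**3. Negation Is Exponentially Expensive for Binary Relevance.** Consider queries that exclude $w$ terms, allowing one typo in each. Signed MaxSim handles them with size $(w,w+1,15)$. Over large enough vocabularies, MaxSim needs $qd\ge2^w-1$, for any fixed number of document vectors (Theorem 5.1).

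**4. Bounded Precision Closes the Gap to a Polynomial.** A Signed MaxSim model with $B$-bit vectors is exactly a MaxSim model of size polynomial in $q,k,d,B$ (Theorem 6.1).

Our lower bounds concern representations whose size does not grow with the corpus, like the constructions of [13]. They give no useful numerical bound for a deployed system.

Section 2 reviews earlier work. Sections 3 to 6 prove the four findings in order, and Section 7 concludes.

## 2 Related Work

### 2.1 Late-Interaction Scoring Functions

ColBERT [12] introduced MaxSim retrieval, and Ji et al. [11] replace its pooling rule by a learned network. Chen and Li [4] add soft conjunctions and exclusions to sparse retrieval. They prove that a single inner product cannot imitate their conjunction when the document vectors are frozen. Our lower bounds allow all texts to be re-encoded.

### 2.2 Lower Bounds for Retrieval Models

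Weller et al. [16] connect embedding dimension with sign-rank. MUVERA [5] approximates MaxSim by single vectors whose dimension grows with the accuracy, and Jayaram [10] gives a lower bound for such approximations. Agarwal et al. [1] prove an exponential separation between single-vector and multi-vector models for binary relevance. Bun and Juvekar [3] show that an intersection of two halfspaces has sign-rank exponential in the dimension. All of these lower bounds are against single vectors, whereas our main lower bounds are against MaxSim itself.

### 2.3 Borrowed Techniques

Our test for one typo is a case of the determinant construction of Göös, Harms, Imbach and Sokolov [7]. Ramsey arguments that make an arbitrary protocol symmetric appear in Fang et al. [6]. The basis in Lemma 5.1 is inspired by work of Bukh and Matoušek [2] and Pór [15] on Ramsey-homogeneous sequences. Writing a piecewise-linear function as a difference of convex ones is classical [14]. The reduction from inequalities to equalities in Section 6 follows an idea of Hansen and Podolskii [9].

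## 3 Standard MaxSim Cannot Reproduce the Rankings of Signed MaxSim

This section proves the separation on which the characterization rests. We write $[n]=\{1,\dots,n\}$ and view scores as matrices indexed by queries and documents.

**Theorem 3.1 (Unbounded Ranking Separation).** For every $n$ there is a task with score
$$s(Q,D)=\min\{\langle u(Q),v(D)\rangle,\ \langle u(Q),v'(D)\rangle\},\qquad u,v,v'\in\mathbb Z^6,$$
whose ranking is not preserved by any MaxSim model of size $n$. The first coordinate of $u(Q)$ is always $1$.

Since $s=-\max\{\langle u,-v\rangle,\langle u,-v'\rangle\}$, this is a Signed MaxSim model of size $(1,2,6)$. The same ranking arises from unit vectors in $\mathbb R^7$: normalize each query vector, scale all document vectors by a common factor, and pad them with a seventh coordinate.

The hard task combines an ordinary dense score with a penalty for containing a given word, up to one typo. We show that a MaxSim model can apply the penalty only if its scores grow exponentially with the relevance level. We then show that the dense score forbids such growth.

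### 3.1 MaxSim as a Maximum of Low-Rank Matrices

**Lemma 3.1 (Low-Rank Form).**

1. A MaxSim model $S$ of size $(q,k,d)$ is the entrywise maximum of $k^q$ matrices $L_c$ of rank at most $qd$.
2. If $A_{ij}$, for $i\in[q]$ and $j\in[k]$, are matrices of rank at most $\rho$, then $\sum_i\max_jA_{ij}$ is a MaxSim model of size $(q,k,qk\rho)$. Any sum $\sum_i\pm\max_jA_{ij}$ is a Signed MaxSim model of that size.

*Proof.* For part 1, take $L_c=\sum_i\langle u_i,v_{c(i)}\rangle$ for $c\in[k]^q$.

For part 2, write $A_{ij}=\langle f_{ij}(Q),g_{ij}(D)\rangle$ in $\mathbb R^\rho$, and use one block of coordinates for each pair $(i,j)$. Let $u_i$ hold $f_{ij}$ in block $(i,j)$ for every $j$. Let $v_j$ hold $g_{ij}$ in block $(i,j)$ for every $i$. All other entries are zero. Then $\langle u_i,v_j\rangle=A_{ij}$. Put any signs on the query vectors. ∎

The *selection* of a pair $(Q,D)$ is the first $c$ with $L_c(Q,D)=S(Q,D)$. We will often use that $L_c\le S$ at every other pair too.

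A square matrix is *diagonally dominant* if each diagonal entry exceeds, in absolute value, the sum of the absolute values of the other entries in its row. Such a matrix is nonsingular.

We use two standard theorems [8].

- **Product Ramsey theorem.** For all $w,p,m,T$ there is $N$ with the following property. If the $w$-tuples of $p$-subsets of $[N]$ are $T$-colored, there are $m$-subsets $H_1,\dots,H_w$ such that all tuples whose $t$th member lies in $H_t$, for every $t$, have one color.
- **Gallai's theorem.** For every finite $K\subset\mathbb Z^2$ and every $T$ there is $P$ such that every $T$-coloring of $[P]^2$ contains a monochromatic set $z+\lambda K$, with $z\in\mathbb Z^2$ and $\lambda$ a positive integer.

We call $H_1\times\dots\times H_w$ a *subgrid of side $m$*. The *pattern* of a pair $x,y\in[N]^w$ is $(\operatorname{sgn}(x_t-y_t))_{t\in[w]}$.

**Lemma 3.2 (Homogeneous Subgrid).** For all $w,m,T$ and all large $N$, every $T$-coloring of $[N]^w\times[N]^w$ has a subgrid of side $m$ on which the color of a pair depends only on its pattern.

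*Proof.* A tuple of 2-subsets and a pattern determine a pair $(x,y)$. Where the pattern is nonzero, use the two elements in the prescribed order. Where it is zero, use the smaller element twice. Color each tuple by the list of its $3^w$ colors. Apply the product Ramsey theorem with side $m+1$, and delete the largest element of each $H_t$. ∎

### 3.2 Matching Words up to One Typo

A *word* is an element of $[N]^\ell$. Two words *match* if they differ in at most one position. A word $x$ is *two above* $y$ if it is larger in exactly two positions and equal in the others.

**Lemma 3.3 (Typo Test).** There are maps $\phi,\psi:[N]^\ell\to\mathbb Z^5$, with $\phi_1\equiv1$, such that $\Delta(x,y)=\langle\phi(x),\psi(y)\rangle$ is zero exactly when $x$ and $y$ match. Moreover, $\Delta(x,y)\ge1$ when $x$ is two above $y$.

*Proof.* For integers $\theta_1,\dots,\theta_\ell$, put $\mu_p(x)=\sum_i\theta_i^px_i$. With $\delta=x-y$, define
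$$\Delta(x,y)=\mu_0(\delta)\mu_2(\delta)-\mu_1(\delta)^2=\sum_{i<j}(\theta_i-\theta_j)^2\delta_i\delta_j .$$
Expanding the middle expression shows that it is linear in $\phi(x)=(1,\mu_0,\mu_1,\mu_2,\mu_0\mu_2-\mu_1^2)(x)$, with integer coefficients that depend only on $y$.

If the words match, then $\Delta=0$. Otherwise $\Delta$ is a nonzero polynomial in $\theta$, because the coefficient of $\theta_i\theta_j$ is $-2\delta_i\delta_j$. Choose $\theta$ so that none of these finitely many polynomials vanishes. If $x$ is two above $y$, then $\Delta$ is a nonzero, nonnegative integer. ∎

The next lemma finds matches surrounded by non-matches that all have the same color. This section needs only the case $w=1$.

**Lemma 3.4 (Monochromatic Non-Matches).** For all $w,m,T$ there are $N,\ell$ with the following property. For every $T$-coloring of the pairs of $w$-tuples of words, there are words $x_t^i,y_t^i$, for $t\in[w]$ and $i\in[m]$, such that:

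1. $x_t^i$ and $y_t^i$ match;
2. $x_t^i$ is two above $y_t^j$ whenever $i\ne j$;
3. all pairs $\big((x_t^{i_t})_t,(y_t^{j_t})_t\big)$ with $i_t\ne j_t$ for every $t$ have the same color.

*Proof.* Choose $\ell$ by the product Ramsey theorem with $p=2$. Then choose $N$ by Lemma 3.2, for $w\ell$ coordinates and side $3$. We obtain a low, a middle and a high letter for each coordinate, and on these letters the color depends only on the pattern.

Fix $t$, and start from the $t$th word consisting of middle letters. Let $x_t^{(i)}$ be this word with position $i$ raised, and let $y_t^{(i)}$ be this word with position $i$ lowered. These two words match.

For $i\ne j$, the pattern of $(x_t^{(i)},y_t^{(j)})$ is positive at $i$ and $j$ and zero elsewhere. It therefore depends only on the *unordered* pair $\{i,j\}$. So the coloring induces a coloring of the $w$-tuples of 2-subsets of $[\ell]$. The product Ramsey theorem gives $m$ positions for each $t$ on which this coloring is constant. ∎

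### 3.3 The Hard Task

*Proof of Theorem 3.1.* Put
$$T=n^n,\qquad m=n^2+2,\qquad R=mT,\qquad M=2m^2+2 .$$
Choose $P$ by Gallai's theorem for $T^R$ colors and $K=\{(2Mj,-Mj^2):j\in[R]\}$. Put $U=(R+1)P$. Choose $N,\ell$ by Lemma 3.4 for $w=1$, this $m$, and $RUT$ colors.

A query is a word $x$ together with a number $\xi\in[R]$. Its vector is $(\phi(x),\xi)$. There are three kinds of documents.

| Document | Range | Target score for the query $(x,\xi)$ |
|---|---|---|
| reference $\mathrm{ref}_h$ | $0\le h\le U$ | $h$ |
| plain $(\eta,\zeta)$ | $\eta,\zeta\in[P]$ | $\xi\eta+\zeta$ |
| worded $(y,h)$ | $y$ a word, $h\in[U]$ | $\min\{h,\ (h+1)\Delta(x,y)-1\}$ |

Each score is the minimum of two, possibly equal, integer linear functions of the query vector. A plain document scores between $2$ and $U$. A worded document scores $-1$ if $x$ matches $y$, and scores $h$ if $x$ is two above $y$.

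Suppose that a MaxSim model $S$ of size $n$ preserves the ranking. It has $T$ selections, each of rank at most $n^2$. For each query $Q$, define
$$\Psi_Q(h)=S(Q,\mathrm{ref}_h)-S(Q,\mathrm{ref}_0).$$
This function is strictly increasing, and $\Psi_Q(0)=0$.

**Step 1: The penalty forces exponential growth.** We claim that there is a word $x$ such that
$$\Psi_{(x,\xi)}(h+1)\ge(1+1/m)\,\Psi_{(x,\xi)}(h-1)\quad\text{for all }\xi\in[R],\ h\in[U-1].\tag{1}$$
Suppose not. Then every word $x$ has a pair $(\xi_x,h_x)$ that violates (1). Color $(x,y)$ by $\xi_x$, by $h_x$, and by the selection of the query $(x,\xi_x)$ on the document $(y,h_x)$.

Lemma 3.4 gives words $x^i,y^i$ such that all pairs $(x^i,y^j)$ with $i\ne j$ have one color $(\xi,h,c)$. Write $Q_i=(x^i,\xi)$, and consider the $m\times m$ matrix
$$E_{ij}=L_c\big(Q_i,(y^j,h)\big)-S(Q_i,\mathrm{ref}_{h-1}).$$
Its rank is at most $n^2+1<m$.

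For $i\ne j$, we have $L_c=S$, and the target score is $h$. The document thus lies strictly between $\mathrm{ref}_{h-1}$ and $\mathrm{ref}_{h+1}$. Since (1) fails,
$$0<E_{ij}<\Psi_{Q_i}(h+1)-\Psi_{Q_i}(h-1)<\Psi_{Q_i}(h-1)/m .$$
For $i=j$, the target score is $-1$, so the document lies below $\mathrm{ref}_0$. Since $L_c\le S$, we get $E_{ii}<-\Psi_{Q_i}(h-1)$.

Hence $E$ is diagonally dominant and has rank $m$. This contradiction proves the claim.

**Step 2: The dense score forbids exponential growth.** Fix a word $x$ satisfying (1), and write $Q_\xi=(x,\xi)$. Color each plain document by the list of its selections for $Q_1,\dots,Q_R$. Gallai's theorem gives plain documents
$$D_j=(\eta_0+2\lambda Mj,\ \zeta_0-\lambda Mj^2),\qquad j\in[R],$$
that all have the same list. Since $R=mT$, some selection $c$ occurs in this list at a set $I$ of $m$ indices.

For $\xi,j\in I$, define
$$E_{\xi j}=S(Q_\xi,D_j)-S(Q_\xi,\mathrm{ref}_0).$$
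Here $S(Q_\xi,D_j)=L_c(Q_\xi,D_j)$, so again $\operatorname{rank}E\le n^2+1<m$.

Let $h_\xi=s(Q_\xi,D_\xi)$. A direct calculation gives $s(Q_\xi,D_j)=h_\xi-\lambda M(\xi-j)^2$. For $j\ne\xi$, this lies between $2$ and $h_\xi-M$. Comparison with the reference documents gives
$$E_{\xi\xi}>\Psi_{Q_\xi}(h_\xi-1),\qquad 0<E_{\xi j}<\Psi_{Q_\xi}(h_\xi-M+1)\quad(j\ne\xi).$$
The two arguments of $\Psi_{Q_\xi}$ differ by $2m^2$. Applying (1) $m^2$ times gives
$$\Psi_{Q_\xi}(h_\xi-1)\ge(1+1/m)^{m^2}\,\Psi_{Q_\xi}(h_\xi-M+1)\ge(m+1)\,\Psi_{Q_\xi}(h_\xi-M+1).$$
So $E$ is diagonally dominant, which is again a contradiction. ∎

## 4 Convexity Characterizes the Piecewise-Linear Capacity of MaxSim

We now show that the minimum of two inner products is the only obstruction. We then apply the same obstruction to sparse inner products.

### 4.1 Piecewise-Linear Pooling Rules

**Definition 4.1 (Pooling Rule).** A *pooling rule* is a continuous function $F:\mathbb R^{a\times b}\to\mathbb R$ that is affine on each cell of a finite hyperplane arrangement. An *$F$-task in dimension $d$* assigns $a$ vectors in $\mathbb R^d$ to each query and $b$ to each document. Its score is $F$ applied to the array of token similarities $\langle u_i,v_j\rangle$.

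The rule is *shiftable* if there is an array $\omega$ with $F(t+\lambda\omega)=F(t)+\lambda$ for all $t$ and all real $\lambda$.

Every ReLU network on the token similarities is a pooling rule. Nested maxima, minima, means and medians are shiftable, with $\omega$ the all-ones array. Any rule becomes shiftable when a separate dense similarity is added to it.

**Theorem 4.1 (Convexity Characterization).** Let $F$ be a pooling rule.

1. If $F$ is convex, every $F$-task in dimension $d$ is computed exactly by a MaxSim model whose size depends only on $F$ and $d$.
2. If $F$ is not convex, then for every $n$ there are an $F$-task in dimension $6a$ and an $\varepsilon>0$ such that every MaxSim model of size $n$ has error at least $\varepsilon$ on some pair.
3. If $F$ is shiftable and not convex, then for every $n$ there is an $F$-task in dimension $6a$ whose ranking no MaxSim model of size $n$ preserves.
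4. Every $F$-task in dimension $d$ is computed exactly by a Signed MaxSim model with two query vectors, whose size depends only on $F$ and $d$.

The sizes in parts 1 and 4 may be exponential in $a$ and $b$. Part 3 needs some assumption beyond non-convexity, since $-|\langle u,v\rangle|$ ranks like the low-rank matrix $-\langle u,v\rangle^2$.

**Lemma 4.1 (Concave Crease).** If a pooling rule $F$ is not convex, there is a point $t^0$, lying on exactly one hyperplane of its arrangement, and there are arrays $g\ne g'$, such that for all small $h$,
$$F(t^0+h)=F(t^0)+\min\{\langle g,h\rangle,\langle g',h\rangle\}.$$

*Proof.* Take a segment on which $F$ is not convex. By continuity, we may perturb it so that it crosses the hyperplanes transversally and one at a time. The slope of $F$ along the segment decreases at some crossing $t^0$. The affine pieces on the two sides of $t^0$ agree on the hyperplane, so near $t^0$ the function $F$ is their minimum. ∎

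*Proof of Theorem 4.1.*

**Parts 1 and 4.** An affine function of the token similarities is a matrix of rank at most $ad+1$. A convex rule is the maximum of its affine pieces, so Lemma 3.1 gives part 1.

For a general rule, let $G$ be the sum of the distances to the hyperplanes of its arrangement. Then $G$ is a convex rule. For large $\lambda$, the rule $F+\lambda G$ has no concave crease, so it is convex by Lemma 4.1. Apply Lemma 3.1 to $F=(F+\lambda G)-\lambda G$.

**Parts 2 and 3.** Take the task $s=\min\{p,p'\}$ of Theorem 3.1 for size $n+6$, where $p=\langle u,v\rangle$ and $p'=\langle u,v'\rangle$.

Call a matrix *linear* if it has the form $\langle u(Q),y(D)\rangle$ for some map $y$ into $\mathbb R^6$. Linear matrices form a vector space containing $p$, $p'$ and the constants. Every $a\times b$ array of linear matrices $\langle u,y_{ij}\rangle$ is an array of token similarities in dimension $6a$: take $u_i=e_i\otimes u$ and $v_j=\sum_ie_i\otimes y_{ij}$.

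Take $t^0,g,g'$ from Lemma 4.1, and choose $h_0$ with $\langle g-g',h_0\rangle=1$. Put
$$z=p-p',\qquad \Lambda=\langle g',h_0\rangle z-p' .$$
Both matrices are linear. The task is finite, so for small $\varepsilon>0$,
$$F(t^0+2\varepsilon zh_0)=F(t^0)+2\varepsilon\big(\langle g',h_0\rangle z+\min\{z,0\}\big)=F(t^0)+2\varepsilon(s+\Lambda).\tag{2}$$
The left side is an $F$-task. Suppose that a MaxSim model $S$ of size $n$ approximates it with error below $\varepsilon$ everywhere. Then
$$\frac{S-F(t^0)}{2\varepsilon}-\Lambda$$
differs from the integer-valued score $s$ by less than $1/2$, so it preserves the ranking of $s$. It is also a MaxSim model of size $n+6$, since adding a linear matrix costs one query vector and six dimensions. This contradicts Theorem 3.1 and proves part 2.

If $F$ is shiftable, then (2) gives
$$F\big(t^0+2\varepsilon(zh_0-\Lambda\omega)\big)=F(t^0)+2\varepsilon s .$$
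This $F$-task has the same ranking as $s$, which proves part 3. ∎

Thus top-$p$ mean pooling and optimal token assignment are within the capacity of MaxSim. Median pooling over three or more tokens is not, even for ranking. Neither is the fuzzy CNF score $\min_i\max_j\langle u_i,v_j\rangle$ with two or more query tokens.

### 4.2 Sparse Inner Products Cannot Reproduce MaxSim Rankings

Killingback et al. [13] ask whether every MaxSim similarity can be expressed or closely approximated by a sparse inner product in infinite dimension. We show that no sparsity bound depending only on the model size suffices.

**Theorem 4.2.** For every $n$ there is a task, scored by a MaxSim model of size $(1,2,6)$ with integer vectors, whose ranking is not preserved by any inner product $Z=\langle f(Q),g(D)\rangle$ in which all vectors $f(Q),g(D)\in\mathbb R^{\mathbb N}$ have at most $n$ nonzero entries. In particular, every such $Z$ has error at least $1/2$ on some pair.

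*Proof.* Take $s$ from Theorem 3.1 for size $12n^2$. Then $-s$ is a MaxSim model of size $(1,2,6)$. If $Z$ preserves the ranking of $-s$, then $-Z$ preserves the ranking of $s$.

List $n$ indices for each vector, including all of its nonzero entries. Then $-Z$ is a sum of $n^2$ matrices of the form $\mathbf 1[\pi(Q)=\pi'(D)]\,A$, where $\pi,\pi'$ are integer-valued and $A$ has rank at most one. For $K>2\max|A|$ and $\rho\ge2$, consider
$$\max\big\{A-K(\pi-\pi')^2,\ -K\rho^{\pi-\pi'},\ -K\rho^{\pi'-\pi}\big\}.$$
This equals $A$ when $\pi=\pi'$, and lies in $[-K/\rho,0]$ otherwise. Its three arguments have rank at most four.

Let $\rho$ grow. By Lemma 3.1, MaxSim models of size $(n^2,3,12n^2)$ approximate $-Z$ arbitrarily well. The task is finite, so one of them preserves the ranking of $s$, a contradiction. ∎

This proof also explains why our hard tasks involve typos. Negating *exact* matches is a sparse inner product, and MaxSim approximates it arbitrarily well at bounded size.

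## 5 The Cost of Negation-Only Queries

The separation in Section 3 uses many relevance levels. We now turn to binary relevance, with a typo-tolerant form of the negation-only queries studied in [13].

**Definition 5.1 (Exclusion Task).** Queries and documents are sets of $w$ words from $[N]^\ell$. A document has score $1$ if none of its words matches a query word, and score $0$ otherwise.

**Theorem 5.1 (Exponential Separation for Binary Relevance).**

1. For all $N,\ell$, the ranking of the exclusion task is preserved by a Signed MaxSim model of size $(w,w+1,15)$. It is also preserved by single vectors of dimension $(2w+1)^{4w}$.
2. For all $q,k,d$ with $qd<2^w-1$, there are $N,\ell$ for which no MaxSim model of size $(q,k,d)$ preserves this ranking.

So for these queries, late interaction without signs saves at most a logarithmic factor in the exponent over a single vector. The proof uses Lemma 3.4 to reduce a MaxSim model to one of its selections, and then applies the following rank bound.

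**Lemma 5.1.** For every $w$ there is $m$ with the following property. If $L$ is a real matrix on $[m]^w\times[m]^w$, and $L(x,y)>0$ exactly when $x_t\ne y_t$ for all $t$, then $\operatorname{rank}L\ge2^w$.

*Proof.* Suppose that the rank is less than $2^w$. We will pass to subgrids several times, relabeling each coordinate in increasing order. The side of each subgrid tends to infinity with $m$.

Write $x\prec x'$ if $x_t<x'_t$ for all $t$. A *chain* is a $\prec$-increasing sequence. A chain of length $p$ is the same as a $w$-tuple of $p$-subsets. So by the product Ramsey theorem, any property of such chains can be made *homogeneous*: on a subgrid, it holds for all of them or for none.

**Step 1: A basis with separated growth rates.** Put $C=4^w$. We will find a subgrid on which
$$L(x,y)=\sum_{j=1}^r\alpha_j(x)\beta_j(y),\qquad r<2^w,$$
where no $\alpha_j$ vanishes and
$$\left|\frac{\alpha_l(x')}{\alpha_j(x')}\right|>C\left|\frac{\alpha_l(x)}{\alpha_j(x)}\right|\qquad\text{whenever }j<l\text{ and }x\prec x'.\tag{3}$$

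Let $f(x)$ be row $x$ of the original matrix, which is nonzero. Make linear independence of the rows homogeneous for chains of each length up to $2^w$. Let $r$ be the largest length at which chains are independent.

Every point beyond the first $r$ diagonal points $(i,\dots,i)$ has its row in the span of their rows. Discard the first $r$ values of each coordinate. We may now regard $f(x)$ as a vector in $\mathbb R^r$, and every chain of length $r$ has nonzero determinant.

For $j\in[r-1]$, consider a chain
$$p_1\prec\dots\prec p_{j-1}\prec a\prec b\prec c\prec e\prec p'_{j+2}\prec\dots\prec p'_r .$$
Write $[y,z]=\det\big(f(p_1),\dots,f(p_{j-1}),f(y),f(z),f(p'_{j+2}),\dots,f(p'_r)\big)$. For each $j$, make the following property homogeneous:
$$\big|[a,c]\,[b,e]\big|>C\,\big|[a,b]\,[c,e]\big|.\tag{4}$$

To show that (4) always holds, it suffices to find one example. Fix the $p$'s at the start of the diagonal and the $p'$'s at its end. Modulo their rows, the intermediate diagonal points become pairwise non-parallel vectors in a plane. In suitable coordinates they have distinct finite slopes $\tau$, and (4) reads
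$$\left|\frac{\tau_c-\tau_a}{\tau_b-\tau_a}\right|\cdot\left|\frac{\tau_e-\tau_b}{\tau_e-\tau_c}\right|>C .$$
By the Erdős–Szekeres theorem, there is a monotone subsequence of $2C+4$ slopes. On it, both factors exceed $1$. Its smallest gap has at least $C+1$ other gaps on one side. If they come after it, let $a,b$ be the ends of the smallest gap and let $c,e$ be the last two terms. The first factor is then at least $C+1$. The other case is symmetric. This proves (4).

Now let $p_1,\dots,p_r$ be the first $r$ diagonal points and $p'_1,\dots,p'_r$ the last $r$. Define
$$\alpha_j(x)=\det\big(f(p_1),\dots,f(p_{j-1}),f(x),f(p'_{j+1}),\dots,f(p'_r)\big).$$
These are linear functions of $f(x)$. They form a basis of all such functions, since $\alpha_j(p_l)=0$ for $l<j$ and $\alpha_j(p_j)\ne0$. Each column of $L$ is a linear function of $f(x)$, which gives the expansion.

Restrict to the points strictly between $p_r$ and $p'_1$. There, no $\alpha_j$ vanishes. Applying (4) with $(a,b,c,e)=(p_j,x,x',p'_{j+1})$ gives (3) for $l=j+1$. The general case follows by multiplication.

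**Step 2: Each pattern without zeros needs its own term.** Put $E_j=\alpha_j\beta_j$. Say that $j$ *dominates* $l$ at a pair if $|E_j|>2^w|E_l|$ there.

By Lemma 3.2, pass to a subgrid of side $3$ on which the domination relations and the signs of all $\alpha_j(x)$ and $\beta_j(y)$ depend only on the pattern. The all-zero pattern shows that each of these signs is constant. So each $E_j$ has constant sign.

Fix $\sigma\in\{-1,1\}^w$. Choose $y$ and $x\prec x'$ so that $(x,y)$ and $(x',y)$ both have pattern $\sigma$. By (3), the ratio of two nonzero terms cannot have absolute value in $[2^{-w},2^w]$ at both pairs. So one of the two terms dominates the other at $\sigma$. The largest term, with index $j(\sigma)$, therefore dominates all the others. Since $r<2^w$ and $L>0$ at $\sigma$, this term is positive.

There are $2^w>r$ patterns without zeros, so $j(\sigma)=j(\sigma')=j$ for some $\sigma\ne\sigma'$. Take $(x,y)$ with pattern $\sigma$. Obtain $(x',y')$ by exchanging $x_t$ and $y_t$ wherever $\sigma_t\ne\sigma'_t$. Then $(x',y')$ has pattern $\sigma'$, while $(x,y')$ and $(x',y)$ both have pattern $\sigma''=(\sigma+\sigma')/2$.

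Each term has rank at most one, so
$$E_l(x,y')\,E_l(x',y)=E_l(x,y)\,E_l(x',y')\qquad\text{for every }l .$$
It follows that $j$ dominates each $l\ne j$ at one of $(x,y')$ and $(x',y)$, and hence at the pattern $\sigma''$. Thus $L>0$ at $\sigma''$. But $\sigma''$ has a zero coordinate, a contradiction. ∎

*Proof of Theorem 5.1.* For part 1, the score
$$-\sum_{x\in Q}\max\Big\{0,\ \max_{y\in D}\big(1-\Delta(x,y)^2\big)\Big\}$$
is minus the number of matched query words. The expression $1-\Delta^2$ is linear in the $15$ quadratic monomials of $\phi(x)$. So this is a Signed MaxSim model of size $(w,w+1,15)$, in which the extra document vector is zero.

The product $\prod_{x\in Q}\prod_{y\in D}\Delta(x,y)^2$ also preserves the ranking. For each $x$, the inner product over $y$ is linear in the monomials of degree $2w$ in $\phi(x)$, of which there are at most $(2w+1)^4$. So the whole product has rank at most $(2w+1)^{4w}$.

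For part 2, take $m$ from Lemma 5.1. Take $N\ge w$ and $\ell$ from Lemma 3.4 for $k^q$ colors, and use words of length $\ell+2$. Turn a $w$-tuple of words of length $\ell$ into a set by appending two copies of the letter $t$ to its $t$th word. Words from different places in the tuple then never match.

Suppose that $S$ preserves the ranking. Choose thresholds $\theta(Q)$ so that $S-\theta$ is positive on relevant documents and negative on the others. Color each pair of tuples by its selection.

Lemma 3.4 gives queries and documents indexed by $[m]^w$. A pair $(i,j)$ is relevant exactly when $i_t\ne j_t$ for all $t$, and all relevant pairs have one selection $c$. On relevant pairs, $L_c-\theta=S-\theta>0$. On the other pairs, $L_c-\theta\le S-\theta<0$. Lemma 5.1 now gives $qd+1\ge2^w$. ∎

## 6 Simulating Signs at Bounded Precision

The integers in our hard tasks are very large. This section shows that no superpolynomial separation is possible with polynomially many bits per coordinate.

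**Theorem 6.1 (Exact Simulation).** Consider a Signed MaxSim model of size $(q,k,d)$ whose coordinates are integers of absolute value below $2^B$. Its scores are computed exactly by a MaxSim model of size polynomial in $q,k,d,B$.

The idea is to subtract a maximum by adding other maxima. If each number in a list reports the next smaller number, every number except the largest is reported exactly once.

*Proof.* It suffices to treat one query vector $u$ and then add the results. Put $t_j=\langle u,v_j\rangle$, and let $t_j^\pm$ be $t_j$ multiplied by the signs of $u$ and $v_j$. Both are matrices of rank at most $d$. Put $A=d\,4^B$, so that $|t_j|<A$, and define
$$g_j=2A\big(k(t_j+A)-j+1\big).$$
The $g_j$ are distinct positive multiples of $2A$, and they are at most $K=4kA^2$. The largest occurs at the first index $j^*$ maximizing $t_j$. Therefore the contribution of $u$ is
$$t^\pm_{j^*}=\max_j\,(g_j+t_j^\pm)-\max_jg_j .$$
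Let $\operatorname{pred}_j=\max\big(\{0\}\cup\{g_l:g_l<g_j\}\big)$. Then
$$-\max_jg_j=\sum_j\operatorname{pred}_j-\sum_jg_j .$$
By Lemma 3.1, it remains to write each $\operatorname{pred}_j$ as a maximum of polynomially many matrices of polynomial rank.

Expand every coordinate in two's complement with $B+1$ bits. This gives
$$g_j-g_l=\sum_{e=1}^Rc_eb_e,\qquad R=2d(B+1)^2+1,$$
where the $c_e$ are integer constants and the $b_e$ are $0/1$ matrices of rank at most one. For integers $0\le\tau\le\log_2K$, put $G^{jl}_\tau=\sum_e\lfloor c_e/2^\tau\rfloor\,b_e$. This integer matrix has rank at most $R$, and
$$\frac{g_j-g_l}{2^\tau}-R<G^{jl}_\tau\le\frac{g_j-g_l}{2^\tau}.$$

We claim that $g_l<g_j$ exactly when $G^{jl}_\tau\in[2R]$ for some $\tau$. The upper bound gives one direction. For the other, take $\tau=0$ if $g_j-g_l\le2R$. Otherwise, take $\tau$ with $R<(g_j-g_l)/2^\tau\le2R$.

Since $0<g_l\le K$, it follows that
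$$\operatorname{pred}_j=\max\Big\{0,\ \max_{l,\ \tau,\ c\in[2R]}\big(g_l-K(G^{jl}_\tau-c)^2\big)\Big\}.$$
This is a maximum of $O(kR\log K)$ matrices, each of rank at most $d+1+(R+1)^2$. ∎

## 7 Conclusion

At corpus-independent size, signs give late interaction ranking capacity that no choice of encoders, dimension or number of vectors can replace. Among continuous piecewise-linear pooling rules, standard MaxSim expresses exactly the convex ones, and one negative query vector supplies the rest. For shiftable rules, the same boundary governs rankings. For binary relevance, typo-tolerant exclusion already separates the two models exponentially over large vocabularies.

Several questions remain. Theorem 6.1 bounds the cost of removing signs by a polynomial in the precision, while our Ramsey arguments give only an extremely slowly growing lower bound. We have not determined the true rate. We also have not shown that two relevance levels suffice for the unbounded separation of Theorem 3.1, or found the smallest dimension in which it holds. Finally, our results concern what can be represented, and they do not explain what training finds on corpora of realistic size.
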